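# A short proof of the virtual-label representation of proper losses

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns Cid-Sueiro's representation theorem, according to which a proper loss for partial labels is Savage's formula evaluated at a virtual label. We give a short, self-contained proof in which both directions follow from comparing two affine functions on a basis. The printed theorem needs a correction, because its "only if" part fails for the maximum likelihood loss. We show that the formula always holds in expectation, and that it holds exactly under a spanning condition weaker than the one tacitly used in the original proof. We also determine precisely when the printed formula is valid.

## 1 Introduction

A partial label gives incomplete information about the class of an instance, as when a caption lists the people in a photograph without matching names to faces [1]. Cid-Sueiro [2] asked which losses recover posterior class probabilities from such labels when the mixing matrix generating them is only known to lie in some set. His main result [2, Th. 4.3] extends Savage's representation of proper losses [3] [4] by putting a *virtual label* in place of the true one. Its proof combines Savage's theorem, a reduction to supervised losses, a construction from ambiguity sets, and one matrix computation for each direction.

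Later characterizations deal with a single left-invertible mixing matrix. Frongillo and Kash [5] deduce one from their general theorem on affine scores. Yoshida, Takenouchi and Sugiyama [6, Th. 7] obtain another through convex conjugation, and their formula includes an additional term of mean zero. Correcting a loss with a left inverse is also the method of unbiased estimators [7] [8], and the matrices admissible for a given correction are studied in [9].

Here we prove the representation for arbitrary sets of mixing matrices, in both the strict and non-strict cases. The proof uses no earlier theorem, conjugate function, left-invertibility assumption or matrix expansion. Choosing a basis among the admissible columns is an idea of [2], the affine view of scores is that of [4] [5], and the zero-mean term appears in [6]. The simplification comes from describing the virtual-label matrix only by its values on a basis, after which each direction is a single substitution.

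Our statement differs from the printed one, which is false without a further hypothesis. The main proof consists of Lemma 3.1 and Theorem 4.1, and uses the definitions of Sec. 2. The remaining material shows that the correction is necessary and gives up nothing: Sec. 4.2 examines the ambiguity sets, and Sec. 5 gives the counterexample and the exact range of the printed formula. Sec. 6 concludes.

## 2 Formulation

### 2.1 Notation

There are $c\ge2$ classes and $d$ partial labels. Unit vectors are written $e_j$, and $\mathcal P_n$ is the probability simplex in $\mathbb R^n$. A class is identified with a unit vector $y\in\mathbb R^c$, and a partial label with a unit vector $z\in\mathbb R^d$.

Losses $\ell(z,q)$ and $\tilde\ell(y,q)$ are real-valued. The estimate $q$ ranges over a set $\mathcal D$, which is either $\mathcal P_c$ or its relative interior. The second choice covers losses such as the cross entropy, for which the virtual-label formula can read $\infty-\infty$ on the boundary.

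Adding up coordinates gives the following fact.

$(*)$ *If a probability vector is a linear combination of probability vectors, the coefficients sum to one.*

### 2.2 Mixing matrices and equivalent losses

A mixing matrix $M$ is a $d\times c$ matrix whose column $Me_j\in\mathcal P_d$ is the distribution of $z$ given class $j$. If the class has distribution $\eta$, then $z$ has distribution $M\eta$. The expected losses are

$$L(p,q)=\sum_i p_i\,\ell(e_i,q),\qquad \tilde L(\eta,q)=\sum_j\eta_j\,\tilde\ell(e_j,q).$$

**Definition** The loss $\tilde\ell$ is *proper* if $q=\eta$ minimizes $\tilde L(\eta,q)$ for every $\eta\in\mathcal D$. The loss $\ell$ is *$M$-proper* if $q=\eta$ minimizes $L(M\eta,q)$ for every $\eta\in\mathcal D$. Either property is *strict* if the minimizer is always unique. We call $\tilde\ell$ the *equivalent loss* of $\ell$ under $M$ if

$$L(Me_j,\cdot)=\tilde\ell(e_j,\cdot)\quad\text{for all } j. \tag{1}$$

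For a set $\mathcal Q$ of mixing matrices, $\ell$ is (strictly) *$\mathcal Q$-proper with equivalent loss $\tilde\ell$* if it is (strictly) $M$-proper and satisfies (1) for every $M\in\mathcal Q$.

By linearity, (1) gives $L(M\eta,q)=\tilde L(\eta,q)$. So under (1), $\ell$ is (strictly) $M$-proper exactly when $\tilde\ell$ is (strictly) proper.

## 3 Loss functions in affine form

Given $h:\mathcal D\to\mathbb R$ and $g:\mathcal D\to\mathbb R^c$, put

$$T(y,q)=h(q)+g(q)^{\mathsf T}(y-q),\qquad y\in\mathbb R^c. \tag{2}$$

This is an affine function of $y$. We say that $(h,g)$ *represents* $\tilde\ell$ if $\tilde\ell(e_j,\cdot)=T(e_j,\cdot)$ for all $j$. Every loss has such a pair, for instance $h(q)=\tilde L(q,q)$ and $g_j(q)=\tilde\ell(e_j,q)$.

We call $(h,g)$ a (strict) *Savage pair* if $h$ is (strictly) concave and each $g(q)$ is a supergradient of $h$ at $q$. The latter means that $h(\eta)\le T(\eta,q)$ for all $\eta,q\in\mathcal D$. The next lemma is Savage's representation [3] [4], which we prove for completeness.

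**Lemma 3.1** *Let $(h,g)$ represent $\tilde\ell$. Then $\tilde\ell$ is (strictly) proper if and only if $(h,g)$ is a (strict) Savage pair.*

**Proof** Since $T$ is affine, $\tilde L(\eta,q)=T(\eta,q)$. Also $T(\eta,\eta)=h(\eta)$, so properness is the supergradient inequality. Assume it holds, and let $m=\lambda a+(1-\lambda)b$ with $a\ne b$ in $\mathcal D$ and $0<\lambda<1$. Then

$$\begin{aligned}\lambda h(a)+(1-\lambda)h(b)&\le\lambda T(a,m)+(1-\lambda)T(b,m)=h(m)\\&\le T(m,b)=\lambda T(a,b)+(1-\lambda)h(b).\end{aligned}$$

The first line says that $h$ is concave, and it is strict if $\tilde\ell$ is strictly proper. Conversely, if $h$ is strictly concave, comparing the two ends gives $h(a)<T(a,b)$, which is strict properness. ∎

## 4 Proper losses from virtual labels

### 4.1 The representation

A *labelled basis* $(V,U)$ consists of a nonsingular $d\times d$ matrix $V$ with columns in $\mathcal P_d$, as in [2, Sec. 4.1], and a binary $d\times c$ matrix $U$ with a single one in each row. Column $i$ of $V$ is placed in the set $\mathcal V_j$ when $u_{ij}=1$.

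The virtual-label matrix $Y=U^{\mathsf T}V^{-1}$ is the solution of $YV=U^{\mathsf T}$. In other words, it is the linear map determined by

$$Yv=e_j\quad\text{for } v\in\mathcal V_j. \tag{3}$$

The formula of [2] is

$$\ell(z,q)=h(q)+g(q)^{\mathsf T}\big(U^{\mathsf T}V^{-1}z-q\big)\quad\text{for all } z,q, \tag{4}$$

and its right side is $T(Yz,q)$. The *ambiguity set* of class $j$ is $\operatorname{span}(\mathcal V_j)\cap\mathcal P_d$. We write $\mathcal Q(V,U)$ for the set of mixing matrices whose columns lie in the respective ambiguity sets.

Finally, for any set $\mathcal Q$ of mixing matrices, let $\mathcal W_j=\operatorname{span}\{Me_j:M\in\mathcal Q\}$. We call $\mathcal Q$ *spanning* if $\sum_j\mathcal W_j=\mathbb R^d$.

**Theorem 4.1** *Let $(h,g)$ represent $\tilde\ell$.*

*(a) If $(h,g)$ is a (strict) Savage pair and (4) holds for a labelled basis, then $\ell$ is (strictly) $\mathcal Q(V,U)$-proper with equivalent loss $\tilde\ell$.*

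*(b) Conversely, let $\ell$ be (strictly) $\mathcal Q$-proper with equivalent loss $\tilde\ell$, where $\mathcal Q\neq\emptyset$. Then $(h,g)$ is a (strict) Savage pair, and there is a labelled basis such that:*

1. *the two sides of (4) have the same expectation under $z\sim M\eta$, for all $M\in\mathcal Q$ and $\eta\in\mathcal P_c$;*
2. *if $\mathcal Q$ is spanning, (4) holds exactly;*
3. *if $\mathbb R^d=\bigoplus_j\mathcal W_j$, then also $\operatorname{span}(\mathcal V_j)=\mathcal W_j$ for all $j$.*

**Proof** The functions $L(p,q)$ and $T(Yp,q)$ are affine in $p$. For $p\in\mathcal P_d$ they are therefore the expectations of the two sides of (4) under $z\sim p$.

(a) Let $M\in\mathcal Q(V,U)$. By $(*)$ and (3), $YMe_j=e_j$. Averaging (4) over $z\sim Me_j$ gives

$$L(Me_j,\cdot)=T(YMe_j,\cdot)=T(e_j,\cdot)=\tilde\ell(e_j,\cdot).$$

This is (1), and $\tilde\ell$ is (strictly) proper by Lemma 3.1.

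(b) By (1), $\tilde\ell$ is (strictly) proper, so Lemma 3.1 gives the claim about $(h,g)$. Choose a maximal linearly independent set among all columns of matrices in $\mathcal Q$. Put each chosen vector in one set $\mathcal V_j$ for which it occurs as a $j$-th column. If necessary, complete the basis with unit vectors, labelled arbitrarily. For a chosen column $v\in\mathcal V_j$, (1) and (3) give

$$L(v,\cdot)=\tilde\ell(e_j,\cdot)=T(e_j,\cdot)=T(Yv,\cdot).$$

By $(*)$, the two affine functions then agree at every probability vector in the span of the chosen columns, which is $\sum_j\mathcal W_j$. These vectors include every $M\eta$, proving 1. If $\mathcal Q$ is spanning they include every $z$, proving 2.

In case 3 no completion is needed, so each $\mathcal V_j$ is an independent subset of $\mathcal W_j$. Since $\sum_j|\mathcal V_j|=d=\sum_j\dim\mathcal W_j$, it is a basis of $\mathcal W_j$. ∎

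Part (a) is the "if" direction of [2, Th. 4.3], with its ambiguity sets. The "only if" direction is printed there with no condition on $\mathcal Q$. However, its proof takes a basis of each $\mathcal W_j$ and inverts the matrix formed by all of them, which presupposes case 3.

The weaker spanning condition costs nothing. If (4) holds and no $\mathcal V_j$ is empty, then every column of $V$ occurs in some matrix of $\mathcal Q(V,U)$, so the set obtained in (a) is itself spanning.

### 4.2 Admissible mixing matrices

The ambiguity sets need not contain every matrix for which the loss is proper. A description of the full set through the virtual-label matrix goes back to [9]. In our setting it has a short proof.

**Theorem 4.2** *Let (4) hold for a strict Savage pair and a labelled basis. Then $\ell$ is $M$-proper if and only if $YM=I$.*

**Proof** Averaging (4) gives $L(M\eta,q)=T(YM\eta,q)$. By Lemma 3.1, each $\eta\in\mathcal D$ is the only minimizer of $T(\eta,\cdot)$, so $YM=I$ is sufficient.

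Conversely, let $\ell$ be $M$-proper and let $\eta$ be in the relative interior of $\mathcal P_c$. Then $\eta$ minimizes both $T(\eta,\cdot)$ and $T(YM\eta,\cdot)$. It therefore minimizes $T(\eta',\cdot)$, where $\eta'=(1-\varepsilon)\eta+\varepsilon YM\eta$ and $0<\varepsilon<1$. By (3), $Y$ preserves coordinate sums, so $\eta'\in\mathcal D$ for small $\varepsilon$. Uniqueness gives $\eta'=\eta$, that is, $YM\eta=\eta$. Such vectors $\eta$ span $\mathbb R^c$. ∎

Since $YM=I$ forces every $\mathcal V_j$ to be nonempty, we obtain an exact equivalence. A loss is strictly proper, with a common equivalent loss, for some spanning set if and only if it has the form (4) with a strict Savage pair and a labelled basis in which every class occurs.

**Example** Let $c=2$ and $d=3$, and take $\mathcal V_0=\{v_1,v_2\}$ and $\mathcal V_1=\{v_3\}$, where

$$v_1=\tfrac13(2,0,1)^{\mathsf T},\qquad v_2=\tfrac13(1,2,0)^{\mathsf T},\qquad v_3=\tfrac13(1,0,2)^{\mathsf T}.$$

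The probability vector $w=v_3+v_2-v_1=\frac13(0,2,1)^{\mathsf T}$ satisfies $Yw=e_1$, although $w\notin\operatorname{span}(\mathcal V_1)$. The loss (4) built from the square error is thus proper for the matrix $(v_1\ w)$, which is outside $\mathcal Q(V,U)$. So the maximality of the ambiguity sets, asserted in [2, Th. 4.2], cannot be added to Theorem 4.1.

## 5 Limits of the representation

Without the spanning condition, (4) can fail for every choice of $h$, $g$, $U$ and $V$.

**Example** Let $c=2$, $d=4$ and

$$M=\frac1{10}\begin{pmatrix}1&2&3&4\\4&3&2&1\end{pmatrix}^{\mathsf T},\qquad \ell(e_i,q)=-\ln (Mq)_i .$$

This is the maximum likelihood loss, also known as forward correction [10]. It is finite on $\mathcal P_2$. It is strictly $M$-proper, because $L(M\eta,q)-L(M\eta,\eta)$ is the Kullback–Leibler divergence between $M\eta$ and $Mq$, and $M$ is injective.

For $q=(t,1-t)^{\mathsf T}$ we have $10Mq=(4-3t,\,3-t,\,2+t,\,1+3t)^{\mathsf T}$. The derivatives of the four functions $\ell(e_i,\cdot)$ are rational in $t$, with one pole each, at the distinct points $4/3$, $3$, $-2$ and $-1/3$. The four functions are therefore linearly independent. But (4) would place them in the span of the three functions $h(q)-g(q)^{\mathsf T}q$, $g_0(q)$ and $g_1(q)$. Hence the printed "only if" statement is false for $\mathcal Q=\{M\}$.

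The wording of [2, Th. 4.3] asks only that $V$ be nonsingular, without repeating that its columns are probability vectors. The next result decides the "only if" statement under that reading as well. Let $\mathcal F$ and $\tilde{\mathcal F}$ be the affine hulls of the functions $\ell_i=\ell(e_i,\cdot)$ and $\tilde\ell_j=\tilde\ell(e_j,\cdot)$, respectively.

**Theorem 5.1** *Let $\ell$ be (strictly) $M$-proper with equivalent loss $\tilde\ell$. Then (4) holds for some (strict) Savage pair representing $\tilde\ell$, some nonsingular $V$, and some binary $U$ with a single one in each row, if and only if $\dim\mathcal F\le\dim\tilde{\mathcal F}+1$.*

**Proof** The argument is given in the Appendix.

## 6 Conclusions

The virtual-label formula says that two affine functions of the partial-label distribution coincide, and the definition of an equivalent loss makes them coincide on a basis of admissible columns. This proves the representation in expectation for every nonempty set of mixing matrices, and exactly for spanning sets. For other sets the exact formula can fail, and a dimension count tells when.

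## Appendix: Proof of Theorem 5.1

Suppose that (4) holds. For every $y\in\mathbb R^c$,

$$T(y,\cdot)=\Big(1-\sum_jy_j\Big)T(0,\cdot)+\sum_jy_j\tilde\ell_j .$$

So $\mathcal F$ lies in the affine hull of $\tilde{\mathcal F}$ and the single function $T(0,\cdot)$, which gives the inequality.

Conversely, assume the inequality. By (1), $\tilde{\mathcal F}\subseteq\mathcal F$. Hence there is a function $f\notin\tilde{\mathcal F}$ such that $\mathcal F$ lies in the affine hull of $\tilde{\mathcal F}\cup\{f\}$. (If $\mathcal F=\tilde{\mathcal F}$, any function outside $\tilde{\mathcal F}$ will do, and one exists because $\mathcal D$ is infinite.) Put

$$g_j=\tilde\ell_j-f,\qquad h(q)=f(q)+g(q)^{\mathsf T}q .$$

Then $T(y,\cdot)=f+g^{\mathsf T}y$. The pair $(h,g)$ represents $\tilde\ell$, so it is a (strict) Savage pair by Lemma 3.1.

Choose a set $J$ of classes such that $(\tilde\ell_j)_{j\in J}$ is an affine basis of $\tilde{\mathcal F}$. The functions $g_j$, $j\in J$, are linearly independent, and their span contains every $\ell_i-f$. Thus there is a $c\times d$ matrix $Y$, with zero rows outside $J$, such that

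$$\ell(z,\cdot)=f+g^{\mathsf T}Yz=T(Yz,\cdot).$$

It remains to factor $Y$. Averaging the last identity over $z\sim Me_j$ gives $g_j=g^{\mathsf T}YMe_j$. By independence, $YMe_j=e_j$ for $j\in J$, so $Y$ has rank $|J|$. Fix $j_0\in J$ and a basis $k_1,\dots,k_{d-|J|}$ of $\ker Y$. The vectors $Me_j$ ($j\in J$) and $Me_{j_0}+k_s$ ($1\le s\le d-|J|$) form a basis of $\mathbb R^d$, and $Y$ maps each of them to a unit vector. Take them as the columns of $V$ and put $U=(YV)^{\mathsf T}$. Then $Y=U^{\mathsf T}V^{-1}$, which gives (4). ∎
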